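# The Minimal Duration of Bandit Pure Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** When outcomes are slow to arrive, a bandit experiment must run many pulls at once, and the number of batches is the usual stand-in for the time it takes. We study that time directly. Pulls can be launched at any moment and return after random delays. For every delay distribution, we prove instance-dependent lower bounds on the duration of sample efficient pure exploration. We give a general algorithm that nearly matches them without knowing the distribution.

If delays are independent of outcomes, the optimal duration is set by the growth rate of a branching process. If they may depend on outcomes, it is set by a Bellman equation in the upper quantiles of the delay. For example, take exponential delays, an instance of complexity $T^\star$ and a budget of $T^\star\ln^2T^\star$ pulls. The optimal duration is bounded in the first case and is $(1+o(1))\ln T^\star$ mean delays in the second. Every batched algorithm needs order $\ln^2T^\star/\ln\ln T^\star$.

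## 1 Introduction

In a multi-armed bandit experiment, an algorithm samples $K$ unknown distributions, the arms, to answer a question about their means. It may ask which treatment works best, or which ones beat a standard. Adaptive algorithms save samples by letting early outcomes decide how many more are needed. When an outcome takes months to observe, that saving is paid for in calendar time.

The standard response is to work in batches and count them. Tuynman and Degenne (2025) developed this approach for general pure exploration problems. The count measures time faithfully when all outcomes take equally long. But real delays vary, and they are often tied to the outcome: a relapse may be recorded sooner than a recovery. A batch then lasts as long as its slowest pull, while acting on the early returns risks bias. We therefore ask how long a sample efficient experiment has to last, and how to run it in that time.

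### 1.1 Fixed Confidence Pure Exploration with Delays

A *problem* is a set $\Theta\subseteq[0,1]^K$ of mean vectors with a non-constant map $i^\star$ from $\Theta$ to a finite set of answers. Examples are best arm identification (BAI), Top-$k$ and thresholding. Let $Alt_\mu=\{\lambda\in\Theta: i^\star(\lambda)\ne i^\star(\mu)\}$, and let $\Sigma_K$ be the simplex.

Outcomes lie in $[0,1]$, so they are $1/4$-sub-Gaussian. The complexity used by Tuynman and Degenne, following Garivier and Kaufmann (2016), is then given by

$$T^\star(\mu)^{-1}=\max_{w\in\Sigma_K}\ \inf_{\lambda\in Alt_\mu}\ 2\sum_{i}w_i(\mu_i-\lambda_i)^2 .$$

An *instance* gives each arm a law for a pair $(X,D)\in[0,1]\times(0,\infty)$, the outcome and the delay. The vector $\mu$ of mean outcomes belongs to $\Theta$. Each pull draws an independent pair. A pull launched at time $t$ is *pending* until time $t+D$, when it *returns*. The algorithm then sees $X$ and knows which pull produced it.

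An algorithm may launch any finite number of pulls in any bounded time interval. Its actions up to time $t$ depend only on private randomness and on the returns up to time $t$. Its **duration** $S$ is the time at which it answers. Its **sample complexity** $\tau$ counts all pulls launched by then, including pending ones.

In the **independent model**, $X$ and $D$ are independent for each arm. In the **dependent model**, their joint law is arbitrary.

**Definition 1.1.** Fix $1\le T_{\min}\le T_{\max}<\infty$ and $\Gamma\ge1$. An algorithm is *$(\delta,\Gamma)$-efficient* in a model if the following hold on every instance of that model.

- It is $\delta$-correct: it gives a wrong answer with probability at most $\delta$.
- If $T^\star(\mu)\le T_{\max}$, then $\mathbb E[\tau]\le\Gamma\max\{T^\star(\mu),T_{\min}\}$.

Our $\Gamma$ plays the role of $\gamma\ln(1/\delta)$ in Tuynman and Degenne. An algorithm is *batched* if it launches pulls only when no earlier pull is pending. When $D\equiv1$, running $R$ batches takes time $R$.

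For a delay law with distribution function $F$, define the upper quantile $q(p)=\sup\{t:\mathbb P(D\ge t)\ge p\}$ for $p\in(0,1]$. It satisfies

$$\mathbb P(D>q(p))\le p\le\mathbb P(D\ge q(p)).$$

We write $\nu(\mu,F)$ for the instance with Bernoulli outcomes of means $\mu$ and independent delays of law $F$. It belongs to both models.

### 1.2 Related Work

Limited adaptivity in BAI and Top-$k$ was studied by Agarwal et al. (2017), Tao et al. (2019), Thananjeyan et al. (2021) and Jin et al. (2023, 2025).

The closest work is Tuynman and Degenne (2025). For fixed $K$, bounded gap ratios and small $\delta$, they show that the number of batches is at least of order $\ln\rho/(\ln\ln\rho+\ln\Gamma)$, where $\rho=T^\star/T_{\min}$. Their Phased Explore then Track algorithm (PET) uses about $\log_2\rho$ batches. In all these works, every pull of a round returns before the next round begins.

Random delays have mostly been studied for regret, with one pull per time step (Joulani et al., 2013; Manegueu et al., 2020; Lancewicki et al., 2021; Han, 2026). Time and samples then coincide. Lancewicki et al. distinguish our two delay models. They show that a quantile of the learner's choice matters in the first, and that a gap $\Delta$ can be hidden until roughly time $q(\Delta)$ in the second. We use both ideas.

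Grover et al. (2018) consider delayed BAI with a fixed number of parallel slots. Hampson and Jennison (2013) design group sequential tests that account for pending patients. Lindon and Kallus (2026) give anytime-valid inference under staggered entry. To our knowledge, the shortest duration compatible with a given instance-dependent sample complexity has not been determined for random delays.

### 1.3 Contributions

In Section 2 we introduce two functionals of the delay law, one for each model, and show that they bound the duration of every efficient algorithm from below. The bounds hold instance by instance, even if the algorithm knows the delay law. We also prove a separate bound for batched algorithms.

In Section 3 we construct a pipelined algorithm for any problem. It needs no knowledge of the delays, and the leading term of its sample complexity is $(1+\varepsilon)T^\star\ln(1/\delta)$. Its main ingredient is an unbiased sub-Gaussian estimator of a mean, which can be computed while pulls with outcome-dependent delays are still pending.

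Theorem 3.5 combines the two sides and is our main result. Corollary 3.6 evaluates it. For bounded and Weibull delays in the dependent model, it gives the optimal duration with its exact leading constant.

## 2 Lower Bound on the Duration

An efficient algorithm cannot launch many more than $\Gamma T$ pulls until it has ruled out the instances of complexity $T$. Tao et al. (2019) and Tuynman and Degenne (2025) apply this principle along a chain of instances, each costing one batch. We measure how much time each link costs. This requires easier instances close to $\mu$.

**Assumption 2.1.** There is $\kappa\ge1$ such that, for every $T\in[T_{\min},T^\star(\mu)]$, some $\lambda\in\Theta$ has $T^\star(\lambda)\le T$ and $\|\lambda-\mu\|_\infty^2\le\kappa/T$.

Lemma 3.4 verifies this for the usual problems.

Throughout, $\varepsilon\in(0,1/20]$, $c$ denotes a universal constant, and $C$ denotes a quantity of the form $c(K\kappa/\varepsilon)^c$. Their values may change between statements. They never depend on the delay law.

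With independent delays, about $T$ returns rule out the instances of complexity $T$. Each return thus permits about $\Gamma$ launches, as in an age-dependent branching process (Bellman and Harris, 1952).

With dependent delays, the difference between $\mu$ and $\lambda$ can be concentrated in the slowest fraction $p$ of the pulls. Those pulls are shifted by about $T^{-1/2}/p$, which is possible when $p\gtrsim T^{-1/2}$. Detecting the shift takes about $pT$ pulls of age at least $q(p)$. So pull number $\Gamma T$ must come at least $q(p)$ later than pull number $pT$.

**Definition 2.2.** For $G\ge2$, let $\alpha(G)>0$ be the solution of

$$G\,\mathbb E\big[e^{-\alpha D}\big]=1 .$$

Let $\Phi_G(T)=0$ for $T<T_{\min}$, and otherwise

$$\Phi_G(T)=\sup_{T^{-1/2}\le p\le1}\Big\{q(p)+\Phi_G\big(pT/G\big)\Big\}.$$

The rate $\alpha$ increases with $G$. The function $\Phi$ is nondecreasing in $T$ and nonincreasing in $G$.

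**Theorem 2.3.** Let $\mu\in\Theta\cap[1/4,3/4]^K$ satisfy Assumption 2.1, with $T^\star=T^\star(\mu)\in[T_{\min},T_{\max}]$. Let $F$ be any delay law. On $\nu(\mu,F)$, each of the following holds with probability at least $1-2\delta-\varepsilon$.

(i) For an algorithm that is $(\delta,\Gamma)$-efficient in the independent model,

$$S\ge\frac{1-\varepsilon}{\alpha(C\Gamma)}\ln\frac{T^\star}{C\Gamma T_{\min}} .$$

(ii) For an algorithm that is $(\delta,\Gamma)$-efficient in the dependent model,

$$S\ge(1-\varepsilon)\,\Phi_{C\Gamma}\Big(\frac{T^\star}{C\Gamma}\Big).$$

(iii) For a batched algorithm that is $(\delta,\Gamma)$-efficient in either model, with $t_j=T^\star/(C\Gamma)^j$,

$$S\ge(1-\varepsilon)\sum_{j\ge1:\ t_j\ge T_{\min}}q(1/t_j).$$

The proof is in Appendix A. Part (ii) concerns an instance whose delays are in fact independent of the outcomes. The mere possibility of dependence forces the wait.

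## 3 A General Algorithm

As in PET, we explore uniformly and then sample with estimated optimal proportions. The difference is that launches run ahead of estimation by a factor $m$, and the algorithm moves on as soon as an estimate can be computed.

### 3.1 Estimation with Pending Pulls

For each arm $i$ and each $n\ge1$, we define an estimate $Z_{i,n}$ that is as accurate as the mean of $n$ outcomes. In the independent model, it is the mean of the first $n$ outcomes of arm $i$ to return.

In the dependent model that mean is biased. We correct it with older pulls, in the spirit of Kaplan and Meier (1958), through a telescoping sum as in multilevel Monte Carlo (Giles, 2008).

Number the pulls of arm $i$ in launch order. Let

$$N=\lceil(1+\varepsilon)n\rceil,\qquad J=\lceil\log_2N\rceil,\qquad N_j=\lceil N/2^j\rceil\quad(0\le j\le J).$$

Let $P_j$ denote the average over the first $N_j$ pulls. Set

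$$r_j=\Big\lfloor\frac{\varepsilon^2}{2}\,2^{-\varepsilon j}\,\frac{N_{j+1}^2}{N}\Big\rfloor\quad(j<J),\qquad r_J=0 .$$

Let $d_j$ be the $(r_j+1)$-th largest delay among the first $N_j$ pulls. Define

$$Z_{i,n}=P_0\big[X\mathbf 1\{D\le d_0\}\big]+\sum_{j=1}^{J}P_j\big[X\big(\mathbf 1\{D\le d_j\}-\mathbf 1\{D\le d_{j-1}\}\big)\big].$$

Level $j$ leaves out at most $r_j$ slow pulls, and their contribution is estimated from the older half. The value of $Z_{i,n}$ does not depend on the launch times, so adaptive scheduling cannot bias it.

**Lemma 3.1.** In both models, the families $(Z_{i,n})_{n\ge1}$ are independent across arms, and

$$\mathbb E\,e^{u(Z_{i,n}-\mu_i)}\le e^{u^2/(8n)}\qquad\text{for all }u\in\mathbb R.$$

In the dependent model, $Z_{i,n}$ is available by time $\max_j\{e_i(N_j)+d_j\}$, where $e_i(N_j)$ is the launch time of pull $N_j$ of arm $i$.

### 3.2 Stopping Rule

Phase $k\ge0$ uses the quantities

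$$\ell_k=\ln\frac{4K(k+2)^2}{\varepsilon},\qquad n_k=2^k\Big\lceil\frac{T_{\min}\ell_0}{\varepsilon^2}\Big\rceil,\qquad T_k=\frac{\varepsilon^2n_k}{\ell_k},$$

$$\beta_k=\frac{1}{1-2\varepsilon}\Big(\ln\frac{(k+2)^2}{\delta}+2K\ln\frac K\varepsilon\Big).$$

Given a candidate answer $\hat\imath$ and integers $b_1,\dots,b_K$, we stop if

$$\inf_{\lambda\in\Theta:\ i^\star(\lambda)\ne\hat\imath}\ 2\sum_i b_in_k\,(Z_{i,b_in_k}-\lambda_i)^2\ \ge\ \beta_k. \tag{1}$$

This is the usual Gaussian likelihood ratio test, applied to our estimates.

**Lemma 3.2.** Suppose an algorithm answers $\hat\imath$ only when (1) holds for some $k$ and some integers $b_i\in[1,\beta_k]$. Then it is $\delta$-correct.

Both lemmas are proved in Appendix B.

### 3.3 The Algorithm

For $z\in\mathbb R^K$, an answer $\hat\imath$ and $w\in\Sigma_K$, let

$$s(z,\hat\imath,w)=\inf_{\lambda\in\Theta:\ i^\star(\lambda)\ne\hat\imath}\Big(2\sum_iw_i(z_i-\lambda_i)^2\Big)^{1/2},\qquad s(z)=\max_{\hat\imath,w}s(z,\hat\imath,w).$$

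For $\mu\in\Theta$ we have $s(\mu)^{-2}=T^\star(\mu)$. By the triangle inequality, both functions are $\sqrt2$-Lipschitz in $z$ for the sup norm. Tuynman and Degenne use the same property.

> **Algorithm 1: Pipelined PET.** Input: $\delta$, $\varepsilon$, $T_{\min}$ and an integer $m\ge2$.
>
> For $k=0,1,2,\dots$:
>
> 1. Launch pulls so that every arm has at least $mn_k$ in total.
> 2. Wait until $z=(Z_{i,n_k})_i$ is available. Let $(\hat\imath,w)$ maximize $s(z,\hat\imath,w)$.
> 3. If $s(z)^{-2}>T_k$, go to the next phase.
> 4. Otherwise set $b_i=\max\big\{1,\big\lceil\beta_kw_i/\big((1-2\varepsilon)^2s(z)^2n_k\big)\big\rceil\big\}$. Launch pulls so that arm $i$ has at least $\lceil(1+\varepsilon)b_in_k\rceil$ in total. Wait for $(Z_{i,b_in_k})_i$. If (1) holds, answer $\hat\imath$.

### 3.4 Duration and Sample Complexity

**Theorem 3.3.** For every problem and in both models, Algorithm 1 is $\delta$-correct. On any instance with $T^\star(\mu)<\infty$, write $\bar T=\max\{T^\star(\mu),T_{\min}\}$ and $\rho=\bar T/T_{\min}$. Then

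$$\mathbb E[\tau]\le\bar T\Big((1+c\varepsilon)\ln\frac1\delta+Cm\ln\ln(16\rho)\Big).$$

Suppose also that $m\ge2C$ and that each arm's delay is stochastically no larger than a delay of law $F$. Then, with probability at least $1-3\varepsilon$,

$$S\le\frac{\ln\big(Cm\rho\ln\ln(16\rho)\big)}{(1-\varepsilon)\,\alpha(\varepsilon m/2)}+q(\varepsilon/4)\qquad\text{in the independent model,}$$

$$S\le\Phi_{m/C}\Big(\big[C\bar T\big(\ln\tfrac1\delta+\ln\ln(16\rho)\big)\big]^{1+3\varepsilon}\Big)\qquad\text{in the dependent model.}$$

Here $C$ depends only on $K$ and $\varepsilon$, and Assumption 2.1 is not needed.

**Sketch of proof.** The numbers of pulls depend only on the values $Z_{i,n}$, so Lemma 3.1 controls the sample complexity whatever the delays. With independent delays, waiting for a time $t$ advances the algorithm by about $\log_2(mF(t))$ phases, and the best $t$ gives the rate $\alpha$. With dependent delays, $d_j$ is roughly at most $q(p)$ for $p=\max\{N_j/N,N^{-1/2}\}$. The availability time in Lemma 3.1 then reproduces the recursion defining $\Phi$. Appendix C has the full proof.

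### 3.5 Best Arm Identification, Thresholding and Optimal Durations

**Lemma 3.4.** Suppose $\mu$ belongs to a convex subset of $\Theta$ on which $i^\star$ is constant, and this subset contains an open sup-norm ball of radius $r$. Then Assumption 2.1 holds with $\kappa=K/(2r^2)$, provided $T_{\min}\ge\kappa$.

*Proof.* Let $z$ be the center of the ball, $y=\sqrt{\kappa/T}\le1$, and $\lambda=\mu+y(z-\mu)$. Then $\|\lambda-\mu\|_\infty\le y$. By convexity, the answer is constant within distance $yr$ of $\lambda$. Uniform weights give $T^\star(\lambda)\le K/(2y^2r^2)=T$. ∎

For BAI and Top-$k$ we can take $r=1/4$. For thresholding at a level in $[1/4,3/4]$ we can take $r=1/8$. More generally, one $\kappa$ serves all instances whenever each answer set is a finite union of convex sets with nonempty interior.

Let $S^\star_{\rm ind}$ and $S^\star_{\rm dep}$ be the infimum of the median duration on $\nu(\mu,F)$ over the $(\delta,\Gamma)$-efficient algorithms of each model.

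**Theorem 3.5.** Let $\mu$ be as in Theorem 2.3, $\delta\le1/5$ and $\omega=\ln\ln(16T_{\max}/T_{\min})$. Suppose $\Gamma\ge\max\{(1+\varepsilon)\ln(1/\delta),\,2C\omega\}$. For every delay law,

$$\frac{1-\varepsilon}{\alpha(C\Gamma)}\ln\frac{T^\star}{C\Gamma T_{\min}}\ \le\ S^\star_{\rm ind}\ \le\ \frac{1+\varepsilon}{\alpha(\Gamma/(C\omega))}\ln\frac{C\Gamma T^\star}{T_{\min}}+q(1/C),$$

$$(1-\varepsilon)\,\Phi_{C\Gamma}\Big(\frac{T^\star}{C\Gamma}\Big)\ \le\ S^\star_{\rm dep}\ \le\ \Phi_{\Gamma/(C\omega)}\big((C\Gamma T^\star)^{1+\varepsilon}\big).$$

Algorithm 1 attains the upper bounds with inputs that depend on neither $\mu$ nor $F$.

*Proof.* The bounds of Theorem 2.3 hold with probability greater than $1/2$.

For the upper bounds, apply Theorem 3.3 with a small constant multiple of $\varepsilon$, so that its leading factor is at most $1+\varepsilon/2$. Let $C'$ be the resulting constant, and take $m=\lfloor\varepsilon\Gamma/(4C'\omega)\rfloor$. Since $(1+\varepsilon/2)\ln(1/\delta)\le(1-\varepsilon/4)\Gamma$, the algorithm is efficient. For $C$ large enough, $m\ge2C'$. The duration bounds then follow from $m\omega\le\Gamma$ and $\ln(1/\delta)+\omega\le2\Gamma$. ∎

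The condition on $\Gamma$ is mild for fixed $K$. Even without delays, two-armed BAI requires $\Gamma$ to be of order at least $\ln(1/\delta)$, and to grow like $\ln\ln T_{\max}$ (Jamieson et al., 2014).

**Corollary 3.6.** Fix the problem, $\kappa$, $T_{\min}$, $F$ and $\gamma>1$. Consider instances as in Theorem 2.3 with $T^\star=T_{\max}\to\infty$. Let $\delta\le1/5$ and $\Gamma\ge\gamma\ln(1/\delta)$. Write $x=\ln T^\star$ and $g=\ln\Gamma$, and suppose $\ln\ln x=o(g)$ and $g=o(x)$. Up to factors $1+o(1)$, the durations are as follows.

| Delay law | $S^\star_{\rm ind}$ | $S^\star_{\rm dep}$ | Batched algorithms need at least |
|---|---|---|---|
| Support with endpoints $0<d_-\le d_+<\infty$ | $d_-x/g$ | $d_+x/g$ | $d_+x/g$ |
| Weibull tail $e^{-t^{1/a}}$, $a<1$ | $x\Gamma^{-a+o(1)}+O(1)$ | $a^a(1-a)^{1-a}\,x/g^{1-a}$ | $x^{a+1}/((a+1)g)$ |
| Exponential with mean 1 | $x\Gamma^{-1+o(1)}+O(1)$ | $x$ | $x^2/(2g)$ |
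| Weibull tail $e^{-t^{1/a}}$, $a>1$ | $x\Gamma^{-a+o(1)}+O(1)$ | $x^a/(2^a-1)$ | $x^{a+1}/((a+1)g)$ |
| Pareto tail $t^{-a}$, $t\ge1$ | $x/g$ | $(T^\star)^{1/(2a)+o(1)}$ | $(T^\star)^{1/a-o(1)}$ |

The computations are in Appendix D. For $D\equiv1$, Algorithm 1 is batched, and the first row gives the batch complexity $\ln T^\star/\ln\Gamma$. In every other row, batched algorithms are slower than the optimum by an unbounded factor. In the last three rows, the entry for $S^\star_{\rm dep}$ does not involve $\Gamma$, so a larger sample budget does not improve it.

**Role of $T_{\min}$.** For exponential delays and $T_{\min}=(T^\star)^\zeta$ with $0<\zeta<1$, Appendix D gives $S^\star_{\rm dep}\sim(1-\zeta/2)\ln T^\star$. Knowing the complexity almost exactly in advance therefore saves only a factor of two in time.

## 4 Perspectives

We bounded the duration of sample efficient pure exploration from both sides for every delay law. The fastest returns set the pace when delays are known to be independent of outcomes, and the slowest set it otherwise.

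Several questions remain open.

- In the independent model, $\alpha(G)$ can be polynomial in $G$. The factors $C$ and $\omega$ then affect the duration, and we do not obtain the exact constant.
- Like PET, our algorithm explores uniformly, so its constants are polynomial in $K$.
- Our upper bound allows a different delay law for each arm, but only through a common envelope $F$. A fast arm could reveal early that an instance is hard, which would justify launching the slow arms sooner. The optimal use of such arms should depend on the geometry of the problem.

## A Proofs of the lower bounds

### A.1 Preliminary lemmas

In this appendix, pulls are numbered in launch order across all arms. Let $e(n)$ be the launch time of pull $\lfloor n\rfloor+1$, or $\infty$ if there is none. Let $R(t)$ be the number of returns by time $t$.

Give the pulls i.i.d. triples $(D_j,M_j,U_j)$. Here $D_j$ has law $F$, the hidden *mark* $M_j\in\{0,1\}$ may depend on $D_j$, and $U_j$ is an independent uniform variable.

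Under $\mathbb P$, the law for $\nu(\mu,F)$, a pull $j$ of arm $i$ has outcome $\mathbf 1\{U_j\le\mu_i\}$. Given $h$ with $\mu+h\in[0,1]^K$, let $\mathbb Q$ be the law when that outcome is $\mathbf 1\{U_j\le\mu_i+M_jh_i\}$.

**Lemma A.1.** Select marked pulls in one of two ways.

(a) All pulls are marked, $p=1$, and the first $\lfloor n\rfloor$ to return are selected, with ties broken by number.

(b) Marks have probability $p$, and the marked pulls among the first $\lfloor n\rfloor$ launched are selected.

Let $A$ be an event which, whenever it occurs, is settled before any unselected marked pull returns. Then

$$\mathbb P(A)\le\mathbb Q(A)+2\|h\|_\infty\sqrt{pn}.$$

*Proof.* Let $\mathbb Q'$ apply the shift $h$ only to selected pulls. The runs under $\mathbb Q$ and $\mathbb Q'$ coincide until an unselected marked pull returns, so $\mathbb Q'(A)=\mathbb Q(A)$.

Condition on the delays, the marks and the private randomness, and reveal outcomes in order of return. Earlier outcomes determine whether the next one is selected. A selected outcome of arm $i$ contributes at most $h_i^2/(\mu_i(1-\mu_i))\le\frac{16}3h_i^2$ to $\mathrm{KL}(\mathbb Q'\|\mathbb P)$. The others contribute nothing. At most $pn$ pulls are selected in expectation. The chain rule and Pinsker's inequality finish the proof. ∎

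Set

$$\eta=\frac{\varepsilon^2}{10},\quad N_\star=\frac{\eta^2T^\star}{4K},\quad N(T)=\frac{\Gamma T}{\eta},\quad n(T)=\frac{\eta^2T}{4\kappa},\quad H=\frac{N(T)}{n(T)}=\frac{4\kappa\Gamma}{\eta^3}.$$

Note that $N(T)\le N_\star$ implies $T\le T^\star$.

**Lemma A.2.** Let $T\in[T_{\min},T^\star]$. An algorithm that is $(\delta,\Gamma)$-efficient in either model satisfies

$$\mathbb P(\tau\le N_\star,\ S<\infty)\le2\delta+\eta, \tag{2}$$

$$\mathbb P\big(e(N(T))<\infty,\ R(e(N(T)))\le n(T)\big)\le2\eta. \tag{3}$$

If it is efficient in the dependent model and $4\sqrt{\kappa/T}\le p\le1$, then also

$$\mathbb P\big(e(N(T))<e(p\,n(T))+q(p)\big)\le2\eta. \tag{4}$$

*Proof.* Taking uniform weights in the definition of $T^\star$ gives $\lambda\in Alt_\mu$ with $\|\lambda-\mu\|_\infty^2\le K/T^\star$. Apply Lemma A.1(a) with $h=\lambda-\mu$ and $n=N_\star$. Under $\mathbb P$, the algorithm answers $i^\star(\mu)$ with $\tau\le N_\star$ with probability at most $\delta+\eta$. Other answers have probability at most $\delta$. This proves (2).

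Now take $\lambda$ from Assumption 2.1. On any instance of the model with means $\lambda$, Markov's inequality shows that $e(N(T))<\infty$ has probability at most $\eta$. Lemma A.1(a) with $h=\lambda-\mu$ and $n=n(T)$ gives (3).

For (4), mark a pull with conditional probability $p\,\mathbf 1\{D\ge q(p)\}/\mathbb P(D\ge q(p))$, and let $h=(\lambda-\mu)/p$. Then $\|h\|_\infty\le1/4$, so $\mathbb Q$ is an instance of the dependent model with means $\lambda$ and delay law $F$.

Use Lemma A.1(b) with $n=p\,n(T)$. No unselected marked pull returns before time $e(n)+q(p)$, so the event in (4) qualifies. Its $\mathbb Q$-probability is at most $\eta$, and

$$2\|h\|_\infty\sqrt{pn}\le2\sqrt{\kappa\,n(T)/T}=\eta.\qquad∎$$

### A.2 Proof of Theorem 2.3

Suppose finitely many steps have deterministic nonnegative weights, and each step is *bad* with probability at most $3\eta$. By Markov's inequality, bad steps carry more than a fraction $\varepsilon/2$ of the weight with probability at most $6\eta/\varepsilon$.

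Combine this with (2). With probability at least $1-2\delta-\varepsilon$, either $S=\infty$, or both of the following hold:

- $e(N_\star)\le S<\infty$;
- good steps carry at least a fraction $1-\varepsilon/2$ of the weight.

In each part we define the steps and then argue on this event, with $S<\infty$.

**Part (i).** Let $G=C\Gamma\ge6H/(\varepsilon\eta)$ and $\alpha=\alpha(G)$. Write $e_k=e(2^k)$ for $k\ge-1$. Define

$$W_j=2^{-j}\sum_{i\le2^j}e^{-\alpha D_i},\qquad Y_k=G\sum_{l=1}^{k+1}2^{1-\varepsilon l/2}\,W_{k-l+1}.$$

Since $\mathbb EW_j=1/G$, we have $\mathbb EY_k\le6/\varepsilon$.

The steps are the integers $k$ with $N(T_{\min})\le2^k\le N_\star$, each of weight one. There are at least $\log_2(T^\star/(C\Gamma T_{\min}))$ of them. Step $k$ is bad if $Y_k>6/(\varepsilon\eta)$, or if $e_k<\infty$ and $R(e_k)\le2^k/H$. By (3), this has probability at most $3\eta$.

A pull numbered in $(2^{k-l},2^{k-l+1}]$ is launched no earlier than $e_{k-l}$. Pulls numbered above $2^k$ have not returned by time $e_k$. Using $\mathbf 1\{D\le t\}\le e^{\alpha(t-D)}$, we get

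$$R(e_k)\le\sum_{l=1}^{k+1}2^{k-l+1}\,W_{k-l+1}\,e^{\alpha(e_k-e_{k-l})}.$$

If $\alpha(e_k-e_{k-l})\le(1-\varepsilon/2)\,l\ln2$ for every $l$, the right side is at most $2^kY_k/G$. For a good step this would give $R(e_k)\le2^k/H$, a contradiction. So each good step has some $l$ with

$$\alpha(e_k-e_{k-l})>(1-\varepsilon/2)\,l\ln2 .$$

The interval $(k-l,k]$ contains at most $l$ good steps. By induction on $k$, $\alpha e_k$ is at least $(1-\varepsilon/2)\ln2$ times the number of good steps up to $k$. Since $(1-\varepsilon/2)^2\ge1-\varepsilon$, part (i) follows.

**Part (ii).** The value $\Phi_{C\Gamma}(T^\star/(C\Gamma))$ is the supremum of $\sum_{j\le J}q(p_j)$ over chains with

$$t_1=\frac{T^\star}{C\Gamma},\qquad t_{j+1}=\frac{p_jt_j}{C\Gamma},\qquad t_j\ge T_{\min},\qquad t_j^{-1/2}\le p_j\le1\qquad(j\le J).$$

Fix a chain and put $N_j=N(16\kappa t_j)$. For $C$ large enough, $N_1\le N_\star$ and $N_{j+1}\le p_j\,n(16\kappa t_j)$.

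Give step $j$ weight $q(p_j)$, and call it bad if $e(N_j)<e(N_{j+1})+q(p_j)$. By (4) with $T=16\kappa t_j$, this has probability at most $2\eta$. Summing the increments of $e$ gives $S\ge(1-\varepsilon)\sum_jq(p_j)$ with the required probability. Letting the sum increase to its supremum preserves that probability bound.

**Part (iii).** Choose $T'_j$ so that $n(T'_j)=4t_j\ln(1/\eta)$, and put $N_j=N(T'_j)$. Then $T'_j\ge t_j$. For $C$ large enough, $N_1\le N_\star$ and $N_{j+1}\le n(T'_j)/2$.

Let $I_j$ be the set of integers in $(n(T'_j)/2,\,n(T'_j)]$. It has at least $t_j\ln(1/\eta)$ elements.

Give step $j$ weight $q(1/t_j)$. Call it bad if the event in (3) occurs for $T'_j$, or if all delays numbered in $I_j$ are below $q(1/t_j)$. The latter has probability at most $(1-1/t_j)^{|I_j|}\le\eta$.

When a batched algorithm launches a pull, the returned pulls form an initial segment. At a good step, all pulls in $I_j$ have therefore returned by time $e(N_j)$. They were launched no earlier than $e(N_{j+1})$. Hence $e(N_j)-e(N_{j+1})\ge q(1/t_j)$, and summing proves (iii). ∎

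## B Concentration and threshold for the stopping rule

### B.1 Proof of Lemma 3.1

In the independent model, we may draw each outcome at the moment it is revealed. The outcomes of each arm, in order of return, then form independent i.i.d. sequences that are independent of all delays. Hoeffding's lemma gives the claim.

In the dependent model, $Z_{i,n}$ is a function of the i.i.d. pairs of arm $i$, which gives independence across arms. Since $r_J=0$, rearranging the definition yields

$$Z_{i,n}=P_0[X]+\sum_{j=0}^{J-1}\xi_j,\qquad \xi_j=(P_{j+1}-P_j)\big[X\mathbf 1\{D>d_j\}\big].$$

Let $\mathcal H_j$ be generated by the multiset of the first $N_j$ pairs and the ordered list of pairs $N_j+1,\dots,N$. These $\sigma$-fields increase with $j$. The variable $P_0[X]$ is $\mathcal H_0$-measurable, $d_j$ is $\mathcal H_j$-measurable, and $\xi_j$ is $\mathcal H_{j+1}$-measurable.

Given $\mathcal H_j$, the first $N_{j+1}$ pairs form a uniformly random subset of the first $N_j$. At most $r_j$ of these $N_j$ pairs have $D>d_j$. Let $y_l\in[0,1]$ be their outcomes, and let $I_l$ indicate membership in the subset. Then

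$$\xi_j=\frac1{N_{j+1}}\sum_l y_l\,\big(I_l-\mathbb E[I_l\mid\mathcal H_j]\big).$$

The membership indicators of a uniform subset of fixed size are negatively associated (Joag-Dev and Proschan, 1983). In particular, $\mathbb E\prod_lf_l(I_l)\le\prod_l\mathbb Ef_l(I_l)$ when the $f_l$ are nonnegative and all monotone in the same direction. Together with Hoeffding's lemma, this gives

$$\mathbb E[e^{u\xi_j}\mid\mathcal H_j]\le\exp\Big(\frac{u^2r_j}{8N_{j+1}^2}\Big).$$

Since $\sum_{j\ge0}2^{-\varepsilon j}\le2/\varepsilon$, we have $\sum_{j<J}r_j/N_{j+1}^2\le\varepsilon/N$. Conditioning successively, and applying Hoeffding's lemma to $P_0[X]$,

$$\mathbb E\,e^{u(Z_{i,n}-\mu_i)}\le e^{u^2(1+\varepsilon)/(8N)}\le e^{u^2/(8n)}.$$

At time $e_i(N_j)+t$, every pair among the first $N_j$ with $D\le t$ is known. The cutoff $d_j$ is the least $t$ for which there are at least $N_j-r_j$ such pairs. So at time $e_i(N_j)+d_j$ we know $d_j$, $P_j[X\mathbf 1\{D\le d_j\}]$ and, for $j<J$, $P_{j+1}[X\mathbf 1\{D\le d_j\}]$. These are all the terms of $Z_{i,n}$. ∎

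### B.2 Proof of Lemma 3.2

A wrong answer implies that, for some $k$ and $b$,

$$Y_{k,b}:=2\sum_ib_in_k(Z_{i,b_in_k}-\mu_i)^2\ge\beta_k.$$

For fixed $(k,b)$, we have $Y_{k,b}=\sum_iV_i^2/2$ with independent $1$-sub-Gaussian variables $V_i$. If $W$ is an independent standard Gaussian, then

$$\mathbb Ee^{(1-\varepsilon)V_i^2/2}=\mathbb Ee^{\sqrt{1-\varepsilon}\,WV_i}\le\mathbb Ee^{(1-\varepsilon)W^2/2}=\varepsilon^{-1/2}.$$

There are at most $\beta_k^K$ vectors $b$, and $\beta^Ke^{-\varepsilon\beta}\le(K/\varepsilon)^K$ for every $\beta>0$. The error probability is thus at most

$$\sum_k\beta_k^K\varepsilon^{-K/2}e^{-(1-\varepsilon)\beta_k}\le\sum_k(K/\varepsilon)^{2K}e^{-(1-2\varepsilon)\beta_k}=\sum_k\frac{\delta}{(k+2)^2}\le\delta.\qquad∎$$

## C Proofs related to the algorithm

This appendix proves Theorem 3.3.

### C.1 Correctness and sample complexity

In step 4 we have $s(z)^2n_k\ge\ell_k/\varepsilon^2$, so $b_i\le\lceil\beta_k/2\rceil\le\beta_k$. Lemma 3.2 gives $\delta$-correctness.

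Write $T^\star=T^\star(\mu)$, and let $k_\star$ be the first $k$ with $T_k\ge4T^\star$. We have $T_0\in[T_{\min},2T_{\min}]$ and $T_{k+1}/T_k\in[3/2,2]$. Hence $T_{k_\star}\le8\bar T$ and $k_\star+2\le c\ln(16\rho)$. It follows that

$$n_{k_\star}\le C\bar T\ln\ln(16\rho),\qquad\beta_{k_\star}\le(1+c\varepsilon)\ln\tfrac1\delta+C\ln\ln(16\rho). \tag{5}$$

Let $\Delta_k=\sqrt2\,\sup_{i,\,b\ge1}|Z_{i,bn_k}-\mu_i|$, with $b$ ranging over the integers. Lemma 3.1 and a union bound give

$$\mathbb P(\Delta_k>y)\le\min\Big\{1,\ 2K\sum_{b\ge1}e^{-bn_ky^2}\Big\}\le4Ke^{-n_ky^2}.$$

So the event $\mathcal E=\{\Delta_k\le\varepsilon T_k^{-1/2}\text{ for all }k\}$ has probability at least $1-\varepsilon$. We use three facts.

*(a) If step 4 is entered and $\Delta_k\le\varepsilon s(z)$, the algorithm stops.* The new estimate $z'$ satisfies $s(z',\hat\imath,w)\ge s(z)-2\Delta_k\ge(1-2\varepsilon)s(z)$. The choice of $b_i$ then gives (1).

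*(b) Phase $k_\star+j$ is reached with probability at most $(\varepsilon/4)^j$.* Suppose $k\ge k_\star$ and $\Delta_k\le\varepsilon s(\mu)/2$. Then $s(z)\ge s(\mu)/2$, so step 4 is entered and (a) applies. For $k=k_\star+j$, the condition on $\Delta_k$ fails with probability at most $4K\exp(-2^j\ell_{k_\star})\le(\varepsilon/4)^{j+1}$.

*(c) On $\mathcal E$, step 4 is entered exactly once, in a phase $k\le k_\star$, and there $s(z)\ge s(\mu)/(1+\varepsilon)$.* On $\mathcal E$, entering step 4 implies $\Delta_k\le\varepsilon s(z)$. So (a) applies, and $s(\mu)\le s(z)+\Delta_k\le(1+\varepsilon)s(z)$. The condition in (b) holds at $k_\star$, so step 4 is entered by then.

If step 4 is entered in phase $k$, let

$$V_k=\frac{(1+\varepsilon)\beta_k}{(1-2\varepsilon)^2s(z)^2}\le2\beta_kT_k.$$

Otherwise let $V_k=0$. Step 4 asks for a total of at most $V_kw_i+3n_k$ pulls of arm $i$. If $k_f$ is the last phase, then

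$$\tau\le K(m+3)\,n_{k_f}+\sum_kV_k .$$

By (b), $\mathbb E[n_{k_f}]\le2n_{k_\star}$. We split $\mathbb E\sum_kV_k$ into three parts.

- On $\mathcal E$, the sum is at most $(1+c\varepsilon)\beta_{k_\star}T^\star$, by (c).
- Outside $\mathcal E$, which has probability at most $\varepsilon$, the phases up to $k_\star$ contribute at most $6\beta_{k_\star}T_{k_\star}\le48\beta_{k_\star}\bar T$.
- Since $\beta_{k_\star+j}\le(j+1)\beta_{k_\star}$, later phases contribute at most $16\beta_{k_\star}\bar T\sum_{j\ge1}(j+1)(\varepsilon/2)^j$ in expectation.

Thus $\mathbb E\sum_kV_k\le(1+c\varepsilon)\beta_{k_\star}\bar T$, and (5) gives the sample complexity bound.

### C.2 Duration in the independent model

Let $\alpha=\alpha(\varepsilon m/2)$. There is $t>0$ with $mF(t)/2\ge e^{(1-\varepsilon)\alpha t}$. Otherwise we would have

$$\mathbb Ee^{-\alpha D}=\int_0^\infty\alpha e^{-\alpha t}F(t)\,dt<\frac2{\varepsilon m},$$

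contradicting the definition of $\alpha$. Put $h=\lfloor\log_2(mF(t))\rfloor\ge1$. Then $h\ln2\ge(1-\varepsilon)\alpha t$ and $2^h\le m$.

Consider the event that, for every arm and every $k$, at least $mn_kF(t)/2$ of the arm's first $mn_k$ delays are at most $t$. By Chernoff's bound, it fails with probability at most $K\sum_ke^{-n_k/4}\le\varepsilon$. Work on this event and on $\mathcal E$.

Within time $t$ of the start of phase $k$, every arm has at least $mn_kF(t)/2\ge n_{k+h-1}$ returns. By then, either phase $k+h$ has started or step 4 has been entered. By (c), step 4 is entered by time

$$t\Big\lceil\frac{k_\star+1}h\Big\rceil\le\frac{t(k_\star+h)}h\le\frac{\ln(2^{k_\star}m)}{(1-\varepsilon)\alpha}.$$

By (5), $2^{k_\star}=n_{k_\star}/n_0\le C\rho\ln\ln(16\rho)$.

In step 4, an arm needs $n$ returns and has at least $N=\lceil(1+\varepsilon)n\rceil$ launched pulls. The number $n$ depends only on the outcomes in order of return, so it is independent of the delays. Also $N-n\ge\varepsilon N/2$.

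By Chernoff's bound, more than $\varepsilon N/2$ of the first $N$ delays exceed $q(\varepsilon/4)$ with probability at most $e^{-\varepsilon N/12}\le\varepsilon/K$. So step 4 lasts at most $q(\varepsilon/4)$, except with probability $\varepsilon$. Adding the two times proves the bound.

### C.3 Duration in the dependent model

**Order statistics.** Let $\eta=\varepsilon^2/(11K)$. The $r$-th largest of an arm's first $n$ delays exceeds $q(p)$ with probability at most $\binom nrp^r\le(enp/r)^r$. Take $r=2^a$, $n=2^{a+b}$ and $p=\eta2^{-b(1+\varepsilon)}$. Summing over arms and integers $a,b\ge0$ gives at most

$$K\sum_{a,b}\big(e\eta2^{-\varepsilon b}\big)^{2^a}\le\frac{4eK\eta}\varepsilon\le\varepsilon .$$

For general $n$ and $r$, round $n$ up and $r$ down to powers of two. With probability at least $1-\varepsilon$, for all arms and all $1\le r\le n$, the $r$-th largest of the first $n$ delays is then at most

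$$q\big(\eta\,(r/(4n))^{1+\varepsilon}\big).$$

Work on this event and on $\mathcal E$.

**Cutoffs.** Consider an estimate that uses $N$ pulls, and let $p_j=\max\{N_j/N,N^{-1/2}\}$. We claim that

$$\frac{r_j+1}{N_j}\ge\frac{\varepsilon^2}{16}\,p_j^{1+\varepsilon}.$$

If $N_j\le\sqrt N$, the left side is at least $1/N_j\ge p_j$. Otherwise $j<J$, and the claim follows from $N_{j+1}\ge N_j/2$ and $2^{-j}\ge N_j/(2N)$.

With $\theta=(1+\varepsilon)^2$ and $B=\eta^{-1}(64/\varepsilon^2)^2$, we conclude that

$$d_j\le q\big(p_j^\theta/B\big). \tag{6}$$

**Induction.** Let $G=m/(2B)$, which is at least $2$ for $C$ large enough. Define $\Psi(y)=\Phi_G(B^2y^\theta)$. We prove two statements together, by induction on $N$.

1. Pull $N$ of any arm, if it is launched, is launched by time $\Psi(2N/m)$.
2. Any requested estimate that uses $N$ pulls is available by time $\Psi(N)$.

For statement 1, pulls with $N\le mn_0$ are launched at time zero. By (c), any other pull is launched as soon as the step 2 estimates of phases $0,\dots,k$ are available, for some $k$ with $N>mn_k$. Each of these estimates uses at most $2n_k<2N/m\le N$ pulls. Statement 2 for those estimates gives the claim.

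For statement 2, put $T=B^2N^\theta\ge T_{\min}$. For each $j$, let $p=p_j^\theta/B$. Then $T^{-1/2}\le p\le1$, and

$$B^2(2N_j/m)^\theta\le\frac2m\,p_j^\theta\,T=\frac{pT}G .$$

Statement 1, inequality (6) and the definition of $\Phi$ give

$$e_i(N_j)+d_j\le\Phi_G(pT/G)+q(p)\le\Phi_G(T)=\Psi(N).$$

Lemma 3.1 completes the induction.

By (c) and (5), every requested estimate uses at most $C\bar T(\ln\frac1\delta+\ln\ln(16\rho))$ pulls. Since $\theta\le1+3\varepsilon$, statement 2 gives the bound of Theorem 3.3. ∎

## D Proof of Corollary 3.6

Put $\Lambda(u)=q(e^{-u})$ and $x_0=\ln T_{\min}$. For $x\ge x_0$ and $g\ge\ln2$, the quantity $\Phi=\Phi_{e^g}(e^x)$ is the supremum of $\sum_{j\le J}\Lambda(u_j)$ over chains with

$$x_1=x,\qquad x_{j+1}=x_j-u_j-g,\qquad x_j\ge x_0,\qquad0\le u_j\le x_j/2\qquad(j\le J).$$

Every chain has $\sum_j(u_j+g)\le x+g$. We may also take $u_j=u$ for as long as $x_j\ge x_0+2u$. Hence, for every $u\ge0$,

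$$\Lambda(u)\,\frac{x-x_0-2u}{u+g}\le\Phi\le(x+g)\sup_{v\ge0}\frac{\Lambda(v)}{v+g}. \tag{7}$$

We evaluate $\Phi$ when $g\to\infty$ and $g=o(x)$.

**Bounded support.** The supremum in (7) is at most $d_+/g$. Taking $u=\sqrt g$ gives $\Phi\sim d_+x/g$.

**Weibull, $a<1$.** Here $\Lambda(u)=u^a$. The supremum is attained at $u=ag/(1-a)=o(x)$ and equals $a^a(1-a)^{1-a}g^{a-1}$. With this $u$, the two sides of (7) agree to first order.

**Weibull, $a\ge1$.** Let $f(y)=y^a/(2^a-1)$. By convexity and $x_j\ge2u_j$,

$$f(x_j)-f(x_j-u_j)\ge f(2u_j)-f(u_j)=u_j^a .$$

Summing gives $\Phi\le f(x)$. Taking $u_j=x_j/2$ for a fixed number $J$ of steps gives $\Phi\ge(1-o(1))\sum_{j\le J}(2^{-j}x)^a$. Letting $J$ grow shows $\Phi\sim f(x)$.

**Pareto.** Here $\Lambda(u)=e^{u/a}$, so $e^{x/(2a)}\le\Phi\le(1+x/g)\,e^{x/(2a)}$.

**The rate $\alpha$.** If the support has lower endpoint $d_->0$, then for every $t>d_-$,

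$$F(t)e^{-\alpha t}\le\mathbb Ee^{-\alpha D}\le e^{-\alpha d_-}.$$

Hence $\alpha(G)\sim(\ln G)/d_-$. This covers the Pareto law, with $d_-=1$. For Weibull laws, $\mathbb Ee^{-\alpha D}=\int_0^\infty e^{-u}F(u/\alpha)\,du$ is of order $\alpha^{-1/a}$, so $\alpha(G)$ is of order $G^a$.

**Conclusion.** Now take $x=\ln T^\star$ and $g=\ln\Gamma$, and fix $\varepsilon<\gamma-1$. The condition on $\Gamma$ in Theorem 3.5 eventually holds. Both $C\Gamma$ and $\Gamma/(C\omega)$ have logarithm $(1+o(1))g$. The two arguments of $\Phi$ have logarithms $(1-o(1))x$ and $(1+\varepsilon+o(1))x$. Letting $\varepsilon\to0$ gives the columns for $S^\star_{\rm ind}$ and $S^\star_{\rm dep}$.

The sum in Theorem 2.3(iii) is $\sum_j\Lambda(x-j\ln(C\Gamma))$. For bounded and Weibull laws it is asymptotic to $g^{-1}\int_0^x\Lambda(u)\,du$. For the Pareto law its first term suffices. This gives the last column.

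Finally, consider exponential delays with $x_0=\zeta x$. The constants of Theorem 3.5 do not depend on $T_{\min}$, so it still applies. Every chain satisfies

$$\sum_ju_j\le(x-x_J)+x_J/2\le x-x_0/2 .$$

Conversely, take steps $u_j=\sqrt{gx}$ for as long as the next point stays above $x_0$, then one last step $u_J=x_J/2$. This attains $(1-\zeta/2-o(1))x$, which proves the statement on $T_{\min}$. ∎
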